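\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The exact worst-case failure probability of the adaptive randomized range finder, with an application to two-sided randomized GSVD}
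\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cheapest adaptive range finder orthogonalizes random samples of a matrix and stops at the first diagonal entry of the triangular factor that is at most $\epsilon$. We determine how reliable this rule is. With Gaussian samples, the largest possible probability that the spectral error at termination is at least $\theta$, over all matrices of rank at most $N$, is exactly
\[
1-\prod_{i=1}^{N}\BP\{\chi_i>\epsilon/\theta\},
\]
and a multiple of the identity attains it. Uniformly in $N$, this agrees to first order in $\epsilon/\theta$ with the risk of a single test. We also remove the factor $\min\{m,n\}$ from the guarantee for the adaptive algorithm of Halko, Martinsson and Tropp. For uniform samples and the Frobenius norm, we show that the worst-case probability is asymptotic to $\sqrt{2/3}\,\epsilon/\theta$. The Gaussian results rest on a form of Gordon's escape theorem that holds for arbitrary closed cones and becomes an identity for convex ones. As an application, we obtain a self-terminating two-sided randomized GSVD for general Tikhonov regularization whose reduced dimension has the optimal leading constant.
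\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ be the matrix of a large discrete ill-posed problem, and let $L\in\R^{p\times n}$ satisfy $\cN(A)\cap\cN(L)=\{0\}$. For data $\bb\in\R^m$ and $\lambda>0$, the Tikhonov solution $\bx_\lambda$ minimizes
\begin{equation}\label{tik}
J_\lambda(\bx)=\|A\bx-\bb\|^2+\lambda^2\|L\bx\|^2 .
\end{equation}
Randomized GSVD methods \cite{WXZ,XZ} compress this problem by means of a randomized range finder \cite{HMT}. The numerical rank is rarely known beforehand, so the range finder has to decide for itself when to stop.

The two-sided method of Xu, Shen and Bai \cite{XSB} makes this decision in the most economical way. It builds the QR factorization of $A\Omega$, where $\Omega$ has independent uniform entries. It stops at the first diagonal entry, or \emph{pivot}, of modulus at most $\epsilon$, and it returns the preceding orthonormal columns. We call this the \emph{pivot rule}. In \cite[Algorithm 3.1 and Theorem 3.1]{XSB} the resulting Frobenius error is stated to be at most $\epsilon$. The argument there bounds the mean of a squared pivot by its observed value, and the bound can fail even in rank one (Example \ref{ex:unif}). The question is therefore how large the failure probability can be. Each test uses only one sample, and a run may contain arbitrarily many tests.

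The standard treatment of repeated tests is a union bound. Halko, Martinsson and Tropp \cite[Algorithm 4.2]{HMT} test with a moving window of $k$ Gaussian samples and obtain the failure probability $\min\{m,n\}10^{-k}$, which they describe as pessimistic. For one sample per test, a bound of this kind says nothing about a large matrix. Martinsson and Nakatsukasa \cite[Proposition 3.3]{MN} recently avoided the union bound by setting aside probes that never enter the basis. Their argument needs the candidate spaces to be independent of the probes, which is not the case in the algorithms of \cite{HMT,XSB}. A concentration bound for one Gaussian pivot appears in \cite{XSBX}, and further adaptive schemes are given in \cite{SDC}. We know of no earlier bound for the pivot rule that is independent of the length of the run.

In this paper we prove the following results.
\begin{itemize}
\item For Gaussian samples we find the worst-case failure probability of the pivot rule in the spectral norm exactly, for every rank and every tolerance (Theorem \ref{thm:main}). This is our main result.
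\item For every $k\ge3$, the failure probability of \cite[Algorithm 4.2]{HMT} is at most $10^{-k}$ (Theorem \ref{thm:hmt}).
\item For the range finder of \cite{XSB}, the worst-case probability of a Frobenius error of at least $t\epsilon$ is $(\sqrt{2/3}+o(1))/t$ as $t\to\infty$ (Theorem \ref{thm:unif}).
\item The choice of tolerance for problem \eqref{tik} is left open in \cite[Section 6]{XSB}. We give a stopping rule, again read off the pivots, that achieves relative accuracy $\eta$ for all $\bb$ and all $\lambda\ge\lambda_0$. It uses asymptotically at most $(1+1/\eta)d$ samples, where $d$ is the effective dimension at $\lambda_0$. No subspace chosen independently of $\bb$ can improve this constant (Theorem \ref{thm:tik} and Example \ref{ex:opt}).
\end{itemize}

The main tool is Theorem \ref{thm:escape}, which concerns the number $T$ of random hyperplanes needed for their intersection to miss a subset of the sphere. Gordon's theorem \cite{Gordon} bounds the tail of $T$ for any set, but loses too much for an exact result. For convex cones, the Steiner and Crofton formulas give an exact relation between $T$ and a Gaussian supremum \cite{ALMT,MT}. We show that this relation holds as a stochastic inequality without any convexity.

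Section \ref{sec2} contains the auxiliary results, and Section \ref{sec3} proves the escape theorem. The stopping rules are analyzed in Section \ref{sec4} and applied to \eqref{tik} in Section \ref{sec5}. Section \ref{sec6} gives examples, and Section \ref{sec7} concludes.

Our notation is as follows. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The range, null space and Moore--Penrose inverse of $B$ are $\cR(B)$, $\cN(B)$ and $B^\dagger$. The letters $g,g',g_1,g_2,\dots$ denote independent standard Gaussian vectors. We write $\chi_i$ for the length of a standard Gaussian vector in $\R^i$, independent of everything else, with $\chi_0=0$. For a random index $T$, the variable $\chi_T$ has the corresponding mixture law. The relation $X\preceq Y$ means that $\BP\{X>t\}\le\BP\{Y>t\}$ for all $t$. The letters $c,C$ without subscripts denote positive absolute constants. Arithmetic is exact throughout.

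\section{Preliminaries}\label{sec2}
We use five known results.
\begin{itemize}
\item[(F1)] \emph{Gaussian concentration} \cite{BLM}. If $f$ is $1$-Lipschitz, then $\E e^{s(f(g)-\E f(g))}\le e^{s^2/2}$ for all real $s$, and $\operatorname{Var}f(g)\le1$. In particular, $\E\chi_i\ge\sqrt{i-1}$ for $i\ge1$.
\item[(F2)] \emph{The FKG inequality} \cite{FKG,KR}. Let a random vector have a positive smooth density $f$ on a product of open intervals, with $\partial_k\partial_l\log f\ge0$ for $k\ne l$. Then any two bounded, coordinatewise nondecreasing functions of it have nonnegative covariance.
\item[(F3)] \emph{Dilation} \cite{LS,Guedon}. If $\nu$ is a log-concave probability measure, $D=-D$ is closed and convex, and $u\ge1$, then $1-\nu(uD)\le(1-\nu(D))^{(u+1)/2}$.
\item[(F4)] \emph{Cube slicing} \cite{Ball86,Ball89}. Let $\omega$ be uniform on $[-\sqrt3,\sqrt3]^n$. Its orthogonal projections onto lines and planes have densities at most $1/\sqrt6$ and $1/6$, respectively.
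\item[(F5)] \emph{The Hanson--Wright inequality} \cite{RV}, in the following special case. If $\omega$ is as in (F4) or standard Gaussian, and $M\neq0$ is positive semidefinite, then $\BP\{\omega^TM\omega\le\frac12\tr M\}\le2\exp(-c\tr M/\|M\|_2)$.
\end{itemize}

The first lemma comes from a classical device of integral geometry \cite{Santalo}: the exterior of a convex set is swept out by its support lines. Put $e_\varphi=(\cos\varphi,\sin\varphi)$ and $e_\varphi^\perp=(-\sin\varphi,\cos\varphi)$.

\begin{lemma}\label{lem:plane}
Let $D\subset\R^2$ be compact and convex with $0\in D$. Set $h(\varphi)=\max_{y\in D}\langle y,e_\varphi\rangle$ and $\rho(\varphi)=\max\{t\ge0:te_\varphi\in D\}$. Then, for $s>0$,
\begin{equation}\label{eq:plane}
\int_0^{2\pi}e^{-s\rho(\varphi)^2}\,d\varphi
=s\int_0^{2\pi}\!\!\int_{\R}e^{-s(h(\varphi)^2+t^2)}\,|t-h'(\varphi)|\,dt\,d\varphi .
\end{equation}
\end{lemma}
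\begin{proof}
The map $(\varphi,t)\mapsto h(\varphi)e_\varphi+te_\varphi^\perp$ is locally Lipschitz. Its partial derivatives are $(h'-t)e_\varphi+he_\varphi^\perp$ and $e_\varphi^\perp$, so its absolute Jacobian is $|t-h'|$ almost everywhere.

The preimages of a point $y$ correspond to the angles $\varphi$ with $\max_{z\in D}\langle z-y,e_\varphi\rangle=0$. There are none if $y$ is interior to $D$. If $y\notin D$, then $D-y$ generates a closed sector of angle less than $\pi$, possibly a ray. In that case there are exactly two such angles, given by the outer normals to the two sides. The boundary of $D$ has area zero. By the area formula, the double integral in \eqref{eq:plane} therefore equals
\[
2\int_{\R^2\setminus D}e^{-s\|y\|^2}\,dy=\frac1s\int_0^{2\pi}e^{-s\rho(\varphi)^2}\,d\varphi .\qedhere
\]
\end{proof}

For a compact subset $S$ of the unit sphere of $\R^n$, define
\[
K(S)=\conv(S\cup\{0\}),\qquad W(S,g)=\max_{v\in K(S)}\langle g,v\rangle .
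\]
Thus $W(\emptyset,g)=0$, and $W(S,\cdot)$ is convex and $1$-Lipschitz. For symmetric $S$, the next lemma says that a random hyperplane section of $K(S)$ lowers $W^2$, in distribution, by exactly one $\chi_1^2$. The proof uses the rotation of a Gaussian pair familiar from the Maurey--Pisier argument \cite{Pisier}.

\begin{lemma}\label{lem:section}
Let $S\ne\emptyset$, $W=W(S,g)$, $a=\BP\{W=0\}$ and
\[
Z=\max\{\langle g,v\rangle: v\in K(S),\ \langle g',v\rangle=0\}.
\]
Then, for every bounded measurable $f$,
\begin{equation}\label{eq:section}
\E f(W^2)=\E f(Z^2+\chi_1^2)-a\big(\E f(\chi_1^2)-f(0)\big).
\end{equation}
If $S=-S$, then $a=0$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:plane} to $D=\{(\langle g,v\rangle,\langle g',v\rangle):v\in K(S)\}$. For fixed $\varphi$, the vectors
\[
g_\varphi=g\cos\varphi+g'\sin\varphi,\qquad g'_\varphi=-g\sin\varphi+g'\cos\varphi
\]
are independent and standard Gaussian. We have $h(\varphi)=W(S,g_\varphi)$, and $\rho(\varphi)$ is the variable $Z$ formed from the pair $(g_\varphi,g'_\varphi)$.

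Almost surely $W(S,\cdot)$ is differentiable at $g_\varphi$. Its gradient $v$ is then the unique maximizer in $K(S)$, and so $v\in S\cup\{0\}$. Thus $\|v\|=1$ if $h(\varphi)>0$, and $v=0$ otherwise. Given $g_\varphi$, the derivative $h'(\varphi)=\langle v,g'_\varphi\rangle$ is centered normal with variance $\|v\|^2$. Regarding $t$ as an independent centered normal variable of variance $1/(2s)$, we find
\[
\E\Big[s\int_\R e^{-st^2}|t-h'(\varphi)|\,dt\ \Big|\ g_\varphi\Big]
=\sqrt{\pi s}\,\sqrt{\frac2\pi\Big(\|v\|^2+\frac1{2s}\Big)}=\sqrt{1+2s\|v\|^2}.
\]
Taking expectations in \eqref{eq:plane} gives
\[
\E e^{-sZ^2}-a=\sqrt{1+2s}\,\big(\E e^{-sW^2}-a\big).
\]
Since $\E e^{-s\chi_1^2}=(1+2s)^{-1/2}$, this is \eqref{eq:section} for $f(y)=e^{-sy}$. A finite signed measure on $[0,\infty)$ is determined by its Laplace transform, so \eqref{eq:section} holds for all $f$. Finally, if $\pm v\in S$, then $W\ge|\langle g,v\rangle|>0$ almost surely.
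\end{proof}

\section{An escape theorem for arbitrary sets}\label{sec3}
Let $S$ be a nonempty compact subset of the unit sphere of $\R^n$. Put
\[
S_j=S\cap g_1^\perp\cap\dots\cap g_j^\perp,\qquad T=T(S)=\min\{j:S_j=\emptyset\}.
\]
We call $T$ the escape time of $S$. Almost surely $1\le T\le n$. Here and below, $\cF_j$ is the $\sigma$-field generated by the first $j$ random vectors.

\begin{theorem}\label{thm:escape}
Let $W=W(S,g)$.
\begin{itemize}
\item[{\rm(i)}] If $S=-S$, then $\chi_T\preceq W$. In particular, $\E T\le\E W^2$.
\item[{\rm(ii)}] In general, $\chi_{T-\zeta}\preceq W$, where $\zeta$ is uniform on $\{0,1\}$ and independent of $T$. In particular, $\E T\le\E W^2+\frac12$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $f$ be bounded and nondecreasing, and define
\[
f_j(y)=\E f(y+\chi_j^2),\qquad \Delta_j=f_{j+1}(0)-f_j(0)\ge0,\qquad
F_j=\E f_{\min\{j,T\}}\big(W(S_j,g)^2\big).
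\]
Then $F_0=\E f(W^2)$ and $F_n=\E f_T(0)=\E f(\chi_T^2)$.

On the event $\{T>j\}$, condition on $\cF_j$ and apply Lemma \ref{lem:section} to $S_j$ and $f_j$, with $g'=g_{j+1}$. Since $K(S_{j+1})\subset K(S_j)\cap g_{j+1}^\perp$, we have $Z\ge W(S_{j+1},g)$. Writing $a_j=\BP\{W(S_j,g)=0\mid\cF_j\}$, we obtain
\[
\E\big[f_j(W(S_j,g)^2)\mid\cF_j\big]\ge\E\big[f_{j+1}(W(S_{j+1},g)^2)\mid\cF_j\big]-a_j\Delta_j .
\]
On $\{T\le j\}$, the integrands of $F_j$ and $F_{j+1}$ coincide. Summation over $j$ yields
\begin{equation}\label{eq:tele}
\E f(W^2)\ge\E f_T(0)-\sum_{j=0}^{n-1}\Delta_j\,\E\big[a_j\one_{\{T>j\}}\big].
\end{equation}
If $S$ is symmetric, then so is each $S_j$, and the sum vanishes. This proves (i).

For (ii), let $T>j$. By the almost sure uniqueness of the maximizer, $a_j$ is the conditional probability that $\langle g_{j+1},\cdot\rangle$ is strictly negative on $S_j$. The event that it is strictly positive on $S_j$ has the same probability. These two events are disjoint, and each forces $T=j+1$. Hence $\E[a_j\one_{\{T>j\}}]\le\frac12\BP\{T=j+1\}$, and \eqref{eq:tele} gives
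\[
\E f(W^2)\ge\tfrac12\E f_T(0)+\tfrac12\E f_{T-1}(0)=\E f(\chi_{T-\zeta}^2).\qedhere
\]
\end{proof}

\begin{remark}
Part (i) is an equality in distribution for the unit sphere of a subspace. Part (ii) is an equality whenever $S$ generates a convex cone that is not a subspace. Indeed, let $v_i$ be the intrinsic volumes of that cone. The conic Crofton formula reads $\BP\{T>j\}=2(v_{j+1}+v_{j+3}+\cdots)$, so that $\BP\{T-\zeta=i\}=v_i$. The conic Steiner formula says that $W$ is the mixture of the $\chi_i$ with the weights $v_i$; see \cite{ALMT,MT}.
\end{remark}

In Section \ref{sec5} we need only the following consequence, which has the form of Gordon's bound.

\begin{corollary}\label{cor:tail}
Let $S=-S$ and $w=\E W(S,g)$. Then $\E e^{s\sqrt{T-1}}\le e^{sw+s^2/2}$ for $s\ge0$. Consequently, $\BP\{T>j\}\le e^{-(\sqrt j-w)^2/2}$ for every integer $j\ge w^2$.
\end{corollary}
\begin{proof}
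Jensen's inequality, Theorem \ref{thm:escape}(i) and (F1) give $\E e^{s\sqrt{T-1}}\le\E e^{s\chi_T}\le\E e^{sW}\le e^{sw+s^2/2}$. Now apply Markov's inequality with $s=\sqrt j-w$.
\end{proof}

\section{Stopping rules for the range approximation}\label{sec4}
Let $\omega_1,\omega_2,\dots$ be independent test vectors, either all standard Gaussian or all uniform on $[-\sqrt3,\sqrt3]^n$. Let $\Pi_j$ be the orthogonal projector onto the span of $A\omega_1,\dots,A\omega_j$. Define the residuals and pivots by
\[
E_j=(I-\Pi_j)A\quad(j\ge0),\qquad r_j=\|E_{j-1}\omega_j\|\quad(j\ge1).
\]
Both norms of $E_j$ are nonincreasing in $j$, and $\rank E_j=\max\{\rank A-j,0\}$ almost surely. The process has the following restart property: running it on $E_j$ with the vectors $\omega_{j+1},\omega_{j+2},\dots$ reproduces the remaining residuals and pivots.

The pivot rule with tolerance $\epsilon>0$ returns an orthonormal basis of $\cR(\Pi_\tau)$, where
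\[
\tau=\min\{j\ge0:r_{j+1}\le\epsilon\}.
\]
With uniform test vectors, this is the output of \cite[Algorithm 3.1]{XSB} for any blocksize.

\subsection{Gaussian sampling}
In this subsection $\omega_j=g_j$. Fix $\theta>0$ and let
\[
T(A)=\min\{j\ge0:\|E_j\|_2<\theta\}
\]
be the number of samples that are actually needed. The rule fails precisely when $\tau<T(A)$. For $\mu>0$, the effective dimension of $A$ is $d_\mu(A)=\sum_i\sigma_i^2/(\sigma_i^2+\mu^2)$, where the $\sigma_i$ are the singular values.

We begin by relating the first pivot to $T(A)$. As in \cite{HKNPU}, we view $\|E_j\|_2$ as the radius of a random section of an ellipsoid.

\begin{proposition}\label{prop:link}
For every $A$ we have $\theta\chi_{T(A)}\preceq\|Ag\|$. Moreover, $\E T(A)\le(1+\mu^2/\theta^2)\,d_\mu(A)$ for all $\mu>0$. Both relations are equalities for $A=\theta I_N$.
\end{proposition}
\begin{proof}
We may assume $\|A\|_2\ge\theta$. Consider the nonempty, compact, symmetric set
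\begin{equation}\label{eq:S}
S=\{A^Tu:\ \|A^Tu\|=1,\ \|u\|\le1/\theta\}.
\end{equation}
The vector $A^Tu$ is orthogonal to $g_1,\dots,g_j$ if and only if $\Pi_ju=0$. Also,
\[
\|E_j\|_2=\max\{\|A^Tu\|:\|u\|\le1,\ \Pi_ju=0\}.
\]
Hence $S_j\neq\emptyset$ if and only if $\|E_j\|_2\ge\theta$, which means that $T(S)=T(A)$. If $\Pi_ju=0$, then $\langle g,A^Tu\rangle=\langle E_jg,u\rangle$. It follows that
\begin{equation}\label{eq:W}
W(S_j,g)\le\|E_jg\|/\theta .
\end{equation}
The case $j=0$ and Theorem \ref{thm:escape}(i) give the first claim.

Put $M=(AA^T+\mu^2I)^{-1/2}A$, so that $\E\|Mg\|^2=d_\mu(A)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|\langle g,A^Tu\rangle|\le\|Mg\|\,\big(\|A^Tu\|^2+\mu^2\|u\|^2\big)^{1/2}.
\end{equation}
Thus $\E W(S,g)^2\le(1+\mu^2/\theta^2)d_\mu(A)$, which gives the second claim. For $A=\theta I_N$ we have $T(A)=N$, and both equalities follow.
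\end{proof}

The sample used in a test also determines the next residual. The following lemma shows that this dependence has a favorable sign: passing the test makes the next residual stochastically smaller. The change of variables in its proof is that of Dixon and Anderson; see \cite{Anderson}.

\begin{lemma}\label{lem:fkg}
Let $(\pi_i)_{i\ge0}$ be a bounded nonincreasing sequence, and put $\Phi(A)=\E\pi_{T(A)}$. Then, for $A\ne0$,
\[
\E\big[\one_{\{r_1>\epsilon\}}\Phi(E_1)\big]\ge\BP\{r_1>\epsilon\}\,\E\Phi(E_1).
\]
\end{lemma}
\begin{proof}
By rotational invariance, $\Phi$ depends only on the nonzero singular values, and we may take $A=\Sigma$ to be a positive diagonal matrix. For fixed test vectors,
\[
\|E_j\|_2=\max_{\|z\|=1}\ \min_{y\in\operatorname{span}(g_1,\dots,g_j)}\|\Sigma(z-y)\|
\]
is nondecreasing in each diagonal entry of $\Sigma$. So $\Phi$ is nonincreasing in each singular value.

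Let $s_1>\dots>s_q$ be the distinct diagonal entries, with multiplicities $m_1,\dots,m_q$, and set $a_i=s_i^{-2}$. Let $w_i$ be the fraction of $\|g_1\|^2$ carried by the coordinates belonging to $s_i$. The vector $w$ has the Dirichlet law with parameters $m_i/2$ and is independent of $\|g_1\|$.

The nonzero squared singular values of $E_1$ are the eigenvalues of the compression of $\Sigma^2$ to $(\Sigma g_1)^\perp$. They consist of each $s_i^2$, with multiplicity $m_i-1$, and the $q-1$ roots $\nu$ of $\sum_is_i^2w_i/(s_i^2-\nu)=0$. If $q=1$, then $\Phi(E_1)$ is constant and there is nothing to prove. Otherwise, write these roots as $1/b_k$, with $b_k\in(a_k,a_{k+1})$. The $b_k$ are the zeros of the left side of
\begin{equation}\label{eq:pf}
\sum_{i=1}^q\frac{w_i}{z-a_i}=\frac{\prod_{k=1}^{q-1}(z-b_k)}{\prod_{i=1}^q(z-a_i)},
\end{equation}
and this identity holds because $\sum_iw_i=1$. By the first paragraph, $\Phi(E_1)$ is a coordinatewise nondecreasing function of $b=(b_1,\dots,b_{q-1})$. Setting $z=0$ in \eqref{eq:pf} gives
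\[
r_1^2=\|g_1\|^2\sum_i\frac{w_i}{a_i}=\|g_1\|^2\,\frac{\prod_kb_k}{\prod_ia_i}.
\]
Since $\|g_1\|$ is independent of $b$, the function $\BP\{r_1>\epsilon\mid b\}$ is coordinatewise nondecreasing too.

By \eqref{eq:pf}, the map $b\mapsto w$ is a bijection from $\prod_k(a_k,a_{k+1})$ onto the open simplex, and $w_i$ is a constant multiple of $\prod_k|b_k-a_i|$. The vector $w$ is an invertible affine function of the coefficients of $\prod_k(z-b_k)$. The Jacobian is therefore a constant multiple of the Vandermonde determinant, and $b$ has a density proportional to
\[
\prod_{k<l}(b_l-b_k)\ \prod_{i,k}|b_k-a_i|^{m_i/2-1}.
\]
The mixed second derivatives of its logarithm are $(b_l-b_k)^{-2}>0$. An application of (F2) completes the proof.
\end{proof}

We can now prove the main result. In the rest of this subsection, $p_i=\BP\{\chi_i\le\epsilon/\theta\}$.

\begin{theorem}\label{thm:main}
For Gaussian test vectors, all $\epsilon,\theta>0$ and all $N\ge1$,
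\[
\max_{\rank A\le N}\BP\{\|E_\tau\|_2\ge\theta\}=1-\prod_{i=1}^N(1-p_i).
\]
The maximum is taken over matrices of all sizes, and it is attained at $A=\theta I_N$.
\end{theorem}
\begin{proof}
Let $\pi_0=1$ and $\pi_j=\prod_{i\le j}(1-p_i)$. Put $\Phi(A)=\E\pi_{T(A)}$ and $U(A)=\BP\{\|E_\tau\|_2<\theta\}$. We show by induction on the rank that $U(A)\ge\Phi(A)$.

If $\|A\|_2<\theta$, and in particular if $A=0$, both sides equal one. Otherwise $T=T(A)\ge1$, and the run can succeed only if $r_1>\epsilon$. By the restart property, $\E\Phi(E_1)=\E\pi_{T-1}$ and
\begin{align*}
U(A)&=\E\big[\one_{\{r_1>\epsilon\}}U(E_1)\big]\\
&\ge\E\big[\one_{\{r_1>\epsilon\}}\Phi(E_1)\big]&&\text{by the induction hypothesis,}\\
&\ge\BP\{r_1>\epsilon\}\,\E\pi_{T-1}&&\text{by Lemma \ref{lem:fkg},}\\
&\ge\E(1-p_T)\,\E\pi_{T-1}&&\text{by Proposition \ref{prop:link},}\\
&\ge\E\big[(1-p_T)\pi_{T-1}\big]=\Phi(A).
\end{align*}
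The last inequality is Chebyshev's covariance inequality: $1-p_j$ increases with $j$, while $\pi_{j-1}$ decreases. Since $T(A)\le N$, we conclude that $U(A)\ge\pi_N$.

If $A=\theta I_N$, then $E_j$ is $\theta$ times an orthogonal projector of rank $N-j$. The pivots $r_1,\dots,r_N$ are then independent and distributed as $\theta\chi_N,\dots,\theta\chi_1$. The run succeeds if and only if all of them exceed $\epsilon$, so $U(A)=\pi_N$.
\end{proof}

Next we consider a moving window of $k$ samples, with stopping time
\[
\tau_k=\min\Big\{j\ge0:\max_{1\le i\le k}\|E_jg_{j+i}\|\le\epsilon\Big\}.
\]
For $\epsilon=\theta/(10\sqrt{2/\pi})$, this is \cite[Algorithm 4.2]{HMT} with target accuracy $\theta$.

\begin{theorem}\label{thm:hmt}
For all $\epsilon,\theta>0$ and $k\ge1$,
\[
p_1^k\le\sup_A\BP\{\|E_{\tau_k}\|_2\ge\theta\}\le\sum_{i\ge1}p_i^k .
\]
In particular, \cite[Algorithm 4.2]{HMT} fails with probability at most $1.09\cdot10^{-k}$ for every $k$, and at most $10^{-k}$ for $k\ge3$.
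\end{theorem}
\begin{proof}
A rank-one matrix of norm $\theta$ gives the lower bound. For the upper bound, let $T=T(A)$ and $q_j=\BP\{\|E_jg\|\le\epsilon\mid\cF_j\}$. On $\{T>j\}$, Proposition \ref{prop:link} applied to $E_j$ gives $q_j\le\E[p_{T-j}\mid\cF_j]$. By Jensen's inequality, $q_j^k\le\E[p_{T-j}^k\mid\cF_j]$ on this event. The vectors $g_{j+1},\dots,g_{j+k}$ are independent of $\cF_j$, so
\[
\BP\{\tau_k<T\}\le\sum_{j\ge0}\E\big[\one_{\{T>j\}}q_j^k\big]\le\E\sum_{j<T}p_{T-j}^k\le\sum_{i\ge1}p_i^k .
\]
For $\epsilon/\theta=\sqrt{\pi/200}$ we have $p_1<0.09974$ and $p_2<\pi/400$. Since $p_{i+1}\le p_1p_i$, it follows that $\sum_{i\ge2}p_i<0.009$. Hence $\sum_ip_i^k\le(0.9974^k+0.09^k)10^{-k}$, which gives both numerical bounds.
\end{proof}

\subsection{Uniform sampling and the Frobenius norm}
Uniform test vectors are not rotationally invariant, so a different argument is needed. It rests on the observation that a test is likely to fail only when the next sample is likely to reduce the error substantially.

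\begin{theorem}\label{thm:unif}
Let $\kappa=\sqrt{2/3}$ for uniform test vectors and $\kappa=\sqrt{2/\pi}$ for Gaussian ones. Put $F(t)=\sup_A\BP\{\|E_\tau\|_F\ge t\epsilon\}$, where the supremum is over matrices of all sizes. Then
\[
F(t)\le\frac{126}{t}\quad\text{for all }t>0,\qquad\text{and}\qquad\lim_{t\to\infty}tF(t)=\kappa .
\]
\end{theorem}
\begin{proof}
We may assume $\epsilon=1$ and $t\ge\sqrt5$. Let $\omega$ be a fresh test vector. For $E_j\ne0$, put
\[
B_j=E_j^TE_j,\qquad y_j=\tr B_j,\qquad\alpha_j=\tr(B_j^2)/y_j^2,\qquad q_j=\BP\{\omega^TB_j\omega\le1\mid\cF_j\},
\]
and put $y_j=0$ if $E_j=0$. We drop the index $j$ when it is fixed. The failure probability is at most
\begin{equation}\label{eq:union}
\E\sum_{j:\,y_j\ge t^2}q_j .
\end{equation}
The entries of $\omega$ have variance one and fourth moment at most three. Hence $\operatorname{Var}(\omega^TM\omega)\le2\tr(M^2)$ for every symmetric $M$.

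\emph{Step 1: one test.} Cantelli's inequality gives $\BP\{\omega^TB\omega>y/5\}\ge(1+25\alpha/8)^{-1}$. For $y\ge5$, apply (F3) to $D=\{z:z^TBz\le1\}$ with $u=\sqrt{y/5}$. We obtain
\begin{equation}\label{eq:q}
q\le-\log(1-q)\le\frac2u\cdot\frac{25\alpha}8\le\frac{14\,\alpha}{\sqrt y}.
\end{equation}

\emph{Step 2: the decrease of the error.} With $\omega=\omega_{j+1}$, we have $y_j-y_{j+1}=\|B\omega\|^2/\omega^TB\omega$. The variable $Y=\|B\omega\|$ satisfies $\E Y^2=\alpha y^2$ and $\E Y^4\le3(\E Y^2)^2$. H\"older's inequality then gives $(\E Y)^2\ge\alpha y^2/3$. By the Cauchy--Schwarz inequality,
\[
\E[y_j-y_{j+1}\mid\cF_j]\ge(\E Y)^2/y\ge\alpha y/3 .
\]
Let $\phi(y)=y^{-1/2}$ for $y\ge t^2$, continued to $[0,t^2]$ by its tangent line. This function is positive, convex and decreasing, and $\phi(0)=3/(2t)$. The increments of $\phi(y_j)$ are nonnegative. When $y_j\ge t^2$, convexity shows that their conditional mean is at least $\alpha_j/(6\sqrt{y_j})$. Summing them gives
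\begin{equation}\label{eq:pot}
\E\sum_{j:\,y_j\ge t^2}\frac{\alpha_j}{\sqrt{y_j}}\le\frac9t .
\end{equation}
By \eqref{eq:q} and \eqref{eq:pot}, the quantity \eqref{eq:union} is at most $126/t$. This proves the first claim.

In the remaining steps $t\to\infty$, and all estimates are uniform in $A$. By the bound just proved, the terms of \eqref{eq:union} with $y_j\ge t^4$ contribute at most $126/t^2$. So consider an index with $t^2\le y<t^4$. Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_i$. Set
\[
w=y-\beta_1,\qquad\xi=\langle v_1,\omega\rangle,\qquad X=\sum_{i\ge2}\beta_i\langle v_i,\omega\rangle^2 .
\]
Then $\E X=w$. The density of $\xi$ is at most $\kappa/2$, by (F4) in the uniform case.

\emph{Step 3: indices with $w\le t$.} Here $q\le\BP\{\beta_1\xi^2\le1\}\le\kappa/\sqrt{t^2-t}$. Take $\omega=\omega_{j+1}$. Since $E_{j+1}\omega=0$, we have
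\[
\|E_{j+1}v_1\|^2\le\|E_j(v_1-\omega/\xi)\|^2=X/\xi^2 ,
\]
and hence $y_{j+1}\le w+X/\xi^2$. Therefore
\[
\BP\{y_{j+1}\ge t^2\mid\cF_j\}\le\BP\{X\ge t^{3/2}\}+\BP\Big\{\xi^2\le\frac{t^{3/2}}{t^2-t}\Big\}=O(t^{-1/4}).
\]
The event $y_j\ge t^2>y_{j+1}$ occurs for at most one $j$. So the expected number of indices of this kind is at most $1+o(1)$, and they contribute at most $(\kappa+o(1))/t$ to \eqref{eq:union}.

\emph{Step 4: indices with $w>t$.} We claim that $q\le o(1)\,\alpha/\sqrt y$. Note that $\alpha y\le\beta_1\le\sqrt\alpha\,y$ and $\sqrt y<t^2$. There are three cases.
\begin{itemize}
\item If $\alpha\le(\log t)^{-4}$, then (F5) gives $q\le2e^{-c/\sqrt\alpha}\le C\alpha\,e^{-(c/2)\log^2t}$.
\item If $\alpha>(\log t)^{-4}$ and $\beta_2\le\sqrt t$, then (F5) applied to $X$ gives $q\le2e^{-c\sqrt t}$.
\item If $\alpha>(\log t)^{-4}$ and $\beta_2>\sqrt t$, then the bound on two-dimensional densities gives $q\le C/\sqrt{\beta_1\beta_2}\le Ct^{-1/4}(\log t)^6\,\alpha/\sqrt y$.
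\end{itemize}
The claim holds in each case. By \eqref{eq:pot}, these indices contribute $o(1/t)$.

Thus $\limsup tF(t)\le\kappa$. For the converse, take $A=t\,[1,1]/\sqrt2\in\R^{1\times2}$. The rule fails when $|\xi|\le1/t$, and the density of $\xi$ is continuous with value $\kappa/2$ at zero.
\end{proof}

\section{Tikhonov regularization via a self-terminating two-sided randomized GSVD}\label{sec5}
The method of \cite{XSB} replaces $\{A,L\}$ by a pair $\{P^TAQ,LQ\}$ with $\cR(Q)\subset\cR(A^T)$. For general $L$, that restriction can cause an error which no tolerance removes (Example \ref{ex:range}). We keep the two-sided form but sample the standard-form matrix of Eld\'en \cite{Elden}; see \cite{IJ} for a related use of this transformation. The price is that $L^\dagger$ and its transpose must be applied to vectors.

Let $P_0$ be an orthonormal basis of $A\cN(L)$, and put
\[
\bar A=(I-P_0P_0^T)AL^\dagger .
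\]
Given the smallest parameter of interest $\lambda_0>0$, let $d=d_{\lambda_0}(\bar A)$. Sketch sizes of order $d$ are familiar from regularized linear systems \cite{FTU}. Our aim is to reach the optimal constant without knowing $d$.

\subsection{The algorithm and the choice of the sample size}
Proposition \ref{prop:link} suggests reading a pivot $r_j$ as a forecast that about $r_j^2/\theta^2$ further samples will suffice. The algorithm stops as soon as one such forecast, with a safety margin, has been met.

\begin{algo}\label{alg}
The input consists of $A$, $L$, $\lambda_0>0$, $\eta>0$ and $0<\delta<1$.
\begin{enumerate}
\item Set $\theta=\sqrt\eta\,\lambda_0$ and $c_j=2\sqrt{\log(j(j+1)/\delta)}$.
\item Run the Gaussian range finder on $\bar A$ for
\[
\ell=\min_{j\ge1}\big\{j+1+\lfloor(r_j/\theta+c_j)^2\rfloor\big\}
\]
steps. The $j$th term exceeds $j$, so $\ell$ is found by keeping a running minimum. Let $P_1$ be an orthonormal basis of $\cR(\Pi_\ell)$, and set $P=[P_0,P_1]$.
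\item Compute an orthonormal basis $Q$ of $\cN(L)+\cR(L^\dagger\bar A^TP_1)$.
\item Compute the GSVD of $\{P^TAQ,LQ\}$. For any $\bb$ and $\lambda$, use it to find the minimizer $\bx_\lambda^R$ of $\|P^T(A\bx-\bb)\|^2+\lambda^2\|L\bx\|^2$ over $\cR(Q)$.
\end{enumerate}
\end{algo}

Both $P$ and $Q$ have at most $\ell+\dim\cN(L)$ columns.

\subsection{Error analysis}
We start with a deterministic estimate.

\begin{lemma}\label{lem:det}
If $\|(I-P_1P_1^T)\bar A\|_2\le\theta$, then $J_\lambda(\bx_\lambda^R)\le(1+\theta^2/\lambda^2)J_\lambda(\bx_\lambda)$ for all $\bb$ and all $\lambda>0$.
\end{lemma}
\begin{proof}
Write $\bx=\bx_0+L^\dagger z$, where $\bx_0\in\cN(L)$ and $z=L\bx$. With $E=(I-P_1P_1^T)\bar A$ and $\bb_2=(I-PP^T)\bb$, we have
\[
J_\lambda(\bx)=\|P_0^T(A\bx-\bb)\|^2+\|P_1^T(\bar Az-\bb)\|^2+\lambda^2\|z\|^2+\|Ez-\bb_2\|^2 .
\]
The first three terms form the objective in step 4. For each $z$, exactly one $\bx_0$ makes the first term vanish. The sum of the second and third terms has a unique minimizer $z^R$, which lies in $\cR(\bar A^TP_1)\subset\cR(L)$. So the unconstrained minimizer of the first three terms lies in $\cR(Q)$ and equals $\bx_\lambda^R$.

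Let $\bar J(z)$ be the sum of the last three terms. Then $J_\lambda(\bx_\lambda^R)=\bar J(z^R)$ and $J_\lambda(\bx_\lambda)\ge\min\bar J$. The gradient of $\bar J$ at $z^R$ is $2E^Tu$, where $u=Ez^R-\bb_2$. Its Hessian is $2H$, where $H-(E^TE+\lambda^2I)$ is positive semidefinite. Hence
\[
J_\lambda(\bx_\lambda^R)-J_\lambda(\bx_\lambda)\le u^TEH^{-1}E^Tu\le\frac{\theta^2}{\theta^2+\lambda^2}\|u\|^2\le\frac{\theta^2}{\theta^2+\lambda^2}J_\lambda(\bx_\lambda^R).
\]
Rearranging gives the claim.
\end{proof}

\begin{theorem}\label{thm:tik}
For Algorithm \ref{alg}, each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[{\rm(i)}] Simultaneously for all $\bb$ and all $\lambda\ge\lambda_0$, we have $J_\lambda(\bx_\lambda^R)\le(1+\eta)J_\lambda(\bx_\lambda)$. Equivalently,
\[
\|A(\bx_\lambda^R-\bx_\lambda)\|^2+\lambda^2\|L(\bx_\lambda^R-\bx_\lambda)\|^2\le\eta\,J_\lambda(\bx_\lambda).
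\]
\item[{\rm(ii)}] $\displaystyle\ell\le\Big(1+\frac1\eta\Big)\Big(\sqrt d+C\sqrt{\log\frac{d+2}\delta}\,\Big)^2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $S$ be the set \eqref{eq:S} for $\bar A$, and let $T=T(\bar A)$. By Lemma \ref{lem:det}, it suffices to show that $\BP\{T>\ell\}\le\delta$.

Fix $j\ge1$, condition on $\cF_{j-1}$, and suppose that $S_{j-1}\ne\emptyset$. Let $T'$ be the escape time of $S_{j-1}$ under the vectors $g_{j+1},g_{j+2},\dots$, and let $W=W(S_{j-1},g_j)$. Then $T\le j+T'$, and $W\le r_j/\theta$ by \eqref{eq:W}. The variables $T'$ and $W$ are conditionally independent. Corollary \ref{cor:tail} and (F1) therefore give $\E e^{s(\sqrt{T'-1}-W)}\le e^{s^2}$ for $s\ge0$. With $s=c_j/2$, we obtain
\[
\BP\big\{T>j+1+(r_j/\theta+c_j)^2\mid\cF_{j-1}\big\}\le e^{-c_j^2/4}=\frac\delta{j(j+1)} .
\]
If $S_{j-1}=\emptyset$, then $T<j$ and this bound is trivial. Since $T$ is an integer, summation over $j$ proves (i).

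(ii) Let $\mathcal E=\{\bar A^Tu:\|u\|\le1\}$ and $G=[g_1,\dots,g_j]$. Let $e_j$ be the last coordinate vector of $\R^j$. By duality,
\[
r_j=\max\{t\ge0:te_j\in G^T\mathcal E\}.
\]
Let $\xi\in\R^j$ be an independent standard Gaussian vector. The random convex set $G^T\mathcal E$ contains $0$ and has a rotationally invariant law. Hence
\[
\BP\{r_j\ge\lambda_0\|\xi\|\}=\BP\{G^Tv+\lambda_0\xi=0\text{ for some }v\in\mathcal E\}=\BP\{T(\hat S)>j\},
\]
where $\hat S=\{\pm(v,\lambda_0)/(\|v\|^2+\lambda_0^2)^{1/2}:v\in\mathcal E\}$. Inequality \eqref{eq:CS} for $\bar A$, with $\mu=\lambda_0$, shows that $W(\hat S,(g,\xi_1))\le\|Mg\|+|\xi_1|$. The mean of the right side is at most $\sqrt d+1$.

Take $\gamma=\sqrt{2\log(2/\delta)}>1$ and $j=\lceil(\sqrt d+1+\gamma)^2\rceil$. By Corollary \ref{cor:tail}, $\BP\{r_j\ge\lambda_0\|\xi\|\}\le\delta/2$. By (F1), $\BP\{\|\xi\|>\sqrt j+\gamma\}\le\delta/2$. Outside these two events,
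\[
\ell\le j+1+\Big(\frac{\sqrt j+\gamma}{\sqrt\eta}+c_j\Big)^2\le\Big(1+\frac1\eta\Big)\big(\sqrt j+\gamma+c_j\big)^2 .
\]
Finally, $\sqrt j\le\sqrt d+2+\gamma$, and both $\gamma$ and $c_j$ are at most $C\sqrt{\log((d+2)/\delta)}$.
\end{proof}

Part (i) is uniform in $\bb$ and $\lambda$. It therefore remains valid when $\lambda\ge\lambda_0$ is chosen from the data, for instance by GCV or the L-curve.

\section{Examples}\label{sec6}
The examples below are evaluations of closed formulas; no simulations are involved.

\begin{example}
The table compares the risk $p_1$ of one Gaussian test with the worst-case risk of an arbitrarily long run, which is the limit $N\to\infty$ in Theorem \ref{thm:main}.
\begin{center}
\begin{tabular}{l|cccc}
\hline
$\theta/\epsilon$ & $1$ & $2$ & $10$ & $100$\\
\hline
one test & $0.683$ & $0.383$ & $0.0797$ & $0.00798$\\
whole run & $0.868$ & $0.477$ & $0.0845$ & $0.00803$\\
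\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}\label{ex:unif}
Let $A=t\epsilon\,[1,1]/\sqrt2$ with $t>1$, and use uniform test vectors. With probability $\sqrt{2/3}\,t^{-1}-t^{-2}/6$, the pivot rule returns the empty basis and has error $t\epsilon$. This probability approaches about $0.65$ as $t\downarrow1$. So the bound $\|E_\tau\|_F\le\epsilon$ can fail more often than it holds.
\end{example}

\begin{example}\label{ex:range}
Let $A=[1,0]$, $L=[1,-1]$ and $\bb=1$. Then $\bx_\lambda=(1,1)^T$ and $J_\lambda(\bx_\lambda)=0$. Every vector in $\cR(A^T)$ is at distance at least one from $\bx_\lambda$. A right basis contained in $\cR(A^T)$ therefore cannot give the guarantee of Theorem \ref{thm:tik}(i).
\end{example}

\begin{example}\label{ex:opt}
Let $L=I_N$ and $A=\sigma I_N$ with $\sigma^2>\eta\lambda_0^2$. Given a subspace of dimension less than $N$, choose $\bb\ne0$ orthogonal to it. Every $\bx$ in the subspace satisfies
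\[
J_{\lambda_0}(\bx)\ge\|\bb\|^2=(1+\sigma^2/\lambda_0^2)J_{\lambda_0}(\bx_{\lambda_0})>(1+\eta)J_{\lambda_0}(\bx_{\lambda_0}).
\]
The guarantee of Theorem \ref{thm:tik}(i) thus requires dimension $N=(1+\lambda_0^2/\sigma^2)d$, however the subspace is found. Letting $\sigma^2\downarrow\eta\lambda_0^2$ and $N\to\infty$ shows that the factor $1+1/\eta$ in Theorem \ref{thm:tik}(ii) cannot be reduced.
\end{example}

\section{Concluding remarks}\label{sec7}
An adaptive range finder may test after every sample, and may reuse every sample, at a total risk that is to first order the risk of one test. For Gaussian samples and the spectral norm, the identity matrix is an exact worst case. The same analysis turns the pivots into a stopping rule for a two-sided GSVD of asymptotically optimal worst-case size.

Some of our bounds fall short of exact values. For uniform samples, and for the Frobenius norm, only the leading asymptotic term is sharp, and the constant $126$ has not been optimized. For a moving window with $k\ge2$, we have close upper and lower bounds but no formula. The effect of rounding errors on the pivots has not been considered.

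\end{document}
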